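# Increasing Stability in an Inverse Boundary Value Problem—Minimax Rates in the Frequency and the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a compactly supported real potential in $H^\alpha$, $\alpha>d\ge3$, from the impedance-to-Neumann map of a smooth star-shaped domain, observed at frequency $\kappa$ in Gaussian white noise of size $\varepsilon$. We bound the supremum-norm risk with constants independent of $\kappa$ and $\varepsilon$, improving both terms of the rate of Kow and Wang. The bound is the minimax rate in two cases: below an explicit threshold frequency, and at all frequencies when the domain is convex and the inputs are normalized in $L^2$. For Sobolev-normalized inputs on a ball, with potentials allowed near its centre, it is sharp up to an arbitrarily small power of $\kappa$. In the first two cases, and for $\alpha$ large enough, the posterior of a scaled and truncated Gaussian prior attains the minimax rate.

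## 1. Introduction

Let $D\subset\mathbb R^d$, $d\ge3$, be a bounded smooth domain whose outer unit normal satisfies $x\cdot\nu\ge c_0>0$ on $\partial D$. Fix nonempty open sets $D_0\Subset D_1\Subset D$ and put $K=\overline{D_1}$. For $\kappa\ge1$ and a bounded real potential $q$ supported in $K$, the problem
$$(\Delta+\kappa^2+q)u=0\ \text{ in }D,\qquad \partial_\nu u-i\kappa u=g\ \text{ on }\partial D \tag{1.1}$$
defines the *impedance-to-Neumann map* $\mathcal M_qg=\partial_\nu u$. Kow and Wang [13] proved that the Bayesian recovery of $q$ from a noisy version of $\mathcal M_q$ exhibits increasing stability. Our aim is to find the true size of this effect.

Throughout, $\alpha>d$, $p\ge0$ and $M>0$ are real numbers. We set $\ell=0$ if
$$(y-x)\cdot\nu(y)>0\quad\text{for all }x\in K,\ y\in\partial D, \tag{1.2}$$
which holds for every convex $D$, and $\ell=1$ otherwise. We write
$$s=\alpha-\frac d2,\qquad \gamma=\frac{s}{\alpha+1/2},\qquad \mu=p+\ell-\frac{d-3}2 .$$
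The constants $c,C$, and those implicit in $\asymp$, never depend on $\kappa$ or $\varepsilon$.

### 1.1. Deterministic inverse problem

Let $\phi_j$ be real orthonormal eigenfunctions of $-\Delta_{\partial D}$, with eigenvalues $\lambda_j$. For an operator $T$ on $\partial D$ put $T_{jk}=(1+\lambda_j)^{-p/2}\int_{\partial D}(T\phi_j)\phi_k$. Let $\mathbb H_p$ be the real Hilbert space with norm $(\sum|T_{jk}|^2)^{1/2}$. This is the Hilbert–Schmidt norm from $H^p(\partial D)$ to $L^2(\partial D)$.

**Theorem 1.1.** *Let $q_1,q_2$ be real and supported in $K$, with $\|q_j\|_{H^\alpha}\le M$. For every $\kappa\ge1$,*
$$\|q_1-q_2\|_\infty\le C\,\omega_\kappa\big(\|\mathcal M_{q_1}-\mathcal M_{q_2}\|_{\mathbb H_p}\big),\qquad 
\omega_\kappa(t)=\min\{1,(\kappa^\mu t)^\gamma\}+\Big(\kappa+\log_+\frac1t\Big)^{-s}.$$

Increasing stability estimates for potentials go back to Isakov [11]; see [10] for the role of smoothness and [2] for high-frequency scattering. Instability was studied in [16, 9, 12], where the explicit examples of [16, 9] are complex valued.

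Three recent papers are close to ours.

- Liimatainen, Salo and Trad [15] recover differences of bandwidth $N$ with Lipschitz stability when $\kappa\gtrsim N^{d/2}$.
- Wang and Liao [22] find the optimal logarithmic exponents in Sobolev norms for near-field data at a fixed frequency in $\mathbb R^3$. Their real examples do not concentrate, so they do not give the exponent $s$ for the supremum norm.
- Qiu, Xu, Zhao and Zhao [20] obtain optimal deterministic high-frequency estimates for a planar refractive index.

These works do not treat white noise.

### 1.2. Statistical model

We use the continuous model of Abraham and Nickl [1], in the form given in [13]:
$$Y=\mathcal G(q)+\varepsilon\mathbb W,\qquad \mathcal G(q)=\mathcal M_q-\mathcal M_0,\qquad 0<\varepsilon<1. \tag{1.3}$$
The real and imaginary parts of the entries $\mathbb W_{jk}$ are independent standard normal variables. Let $\mathcal V$ be the set of real $q$ supported in $\overline{D_0}$ with $\|q\|_{H^\alpha}\le M$. The minimax risk is
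$$\mathcal R(\varepsilon,\kappa)=\inf_{\widetilde q}\ \sup_{q\in\mathcal V}\ \mathbb E_q\|\widetilde q(Y)-q\|_\infty .$$

### 1.3. Statistical inverse problem

For $p\ge2d-1$, integers $\alpha>\beta\ge7d/2$ and large $\kappa$, the rate in [13, Theorem 1.3] is
$$\kappa^{d/2+1}\varepsilon^{\frac{\alpha}{2(\alpha+d)(p-d+1)}}+\Big(\kappa+\log\frac1\varepsilon\Big)^{-d/2}. \tag{1.4}$$
Define an effective noise level, a bandwidth and a rate by
$$\sigma=\varepsilon\kappa^\mu,\qquad N_\sigma=\Big(\sigma\sqrt{\log(e+1/\sigma)}\Big)^{-\frac1{\alpha+1/2}},$$
$$\mathsf r=\min\Big\{1,\Big(\sigma\sqrt{\log(e+1/\sigma)}\Big)^{\gamma}\Big\}+\Big(\kappa+\log\frac1\varepsilon\Big)^{-s}.$$

**Theorem 1.2.** *For all $\kappa\ge1$ and $0<\varepsilon<1$,*
$$c\Big(\kappa+\log\frac1\varepsilon\Big)^{-s}\le\mathcal R(\varepsilon,\kappa)\le C\,\mathsf r. \tag{1.5}$$
*Moreover:*

(a) *If $\kappa\le N_\sigma$, then $\mathcal R\asymp\mathsf r$.*

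(b) *If $p=\ell=0$, then $\mathcal R\asymp\mathsf r$ for all $\kappa$ and $\varepsilon$.*

(c) *If $D$ is the unit ball and $0\in D_0$, then for every $p\ge0$ and $\eta>0$ we have $\mathcal R\ge c_\eta\kappa^{-\eta}\mathsf r$ for all $\kappa$ and $\varepsilon$.*

Under the hypotheses of [13], each term of $\mathsf r$ is at most a constant times the corresponding term of (1.4). Indeed, $s>d/2$, $\gamma>\frac1{2(p-d+1)}$ and $\mu\le(d+2)(p-d+1)$. In case (b), high frequencies do no harm. For $d>3$ the risk then tends to zero as $\kappa\to\infty$, even with $\varepsilon$ fixed. Substitution in Theorem 1.2 gives the following.

**Corollary 1.3.** *For small $\varepsilon$ and $\kappa=(\varepsilon\sqrt{\log(1/\varepsilon)})^{-1/(s+p+\ell+2)}$,*
$$\mathcal R\asymp\Big(\varepsilon\sqrt{\log(1/\varepsilon)}\Big)^{\frac{s}{s+p+\ell+2}}.$$
*In the setting of* (c), *with $\kappa=\varepsilon^{-a}$ for a fixed $a>0$, we have $\mathcal R=\varepsilon^{\min\{sa,\ \gamma(1-\mu a)_+\}+o(1)}$ as $\varepsilon\to0$.*

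For example, let $d=3$, $p=5$ and $\alpha=12$. The best exponent allowed by [13, Corollary 1.4] is $1/20$. Ours is $3/5$ for convex $D$, and at least $21/37$ in general.

We next state the Bayesian results.

**Assumption 1.4.** *$\Xi$ is a centred Gaussian element of $C(\overline D)$ whose reproducing kernel Hilbert space $\mathcal H$ embeds continuously in $H^\alpha(D)$. The true potential $q_0$ is supported in $\overline{D_0}$ and $\|q_0\|_{\mathcal H}\le M$.*

Whittle–Matérn processes give $\mathcal H=H^\alpha(D)$. Fix $\zeta\in C_c^\infty(D_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $D_0$. Fix also a constant $M_1$ with $M_1\ge1+\|q_0\|_\infty$ for all true potentials under consideration. Let $\Pi^\tau$ be the law of $\tau\zeta\Xi$, and let $\Pi^\tau_*$ be this law conditioned on $\|q\|_\infty\le M_1$.

We say that the posterior *has rate* $v$ if, with probability tending to one uniformly in $q_0$ and in the stated parameters,
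$$\Pi(\|q-q_0\|_\infty>Cv\mid Y)\to0\quad\text{and}\quad\|\mathbb E(q\mid Y)-q_0\|_\infty\le Cv .$$

**Theorem 1.5.** *Let Assumption 1.4 hold.*

(i) *Let $p>(d-1)/2$, and take the prior $\Pi^\tau$ of [13], with $\tau=\varepsilon^{d/(\alpha+d)}$. As $\varepsilon\to0$, the posterior has rate $\omega_\kappa(\varepsilon^{\alpha/(\alpha+d)})$, uniformly in $\kappa\ge1$.*

(ii) *Let $\alpha\ge3d+2(p+\ell)$, and suppose that $\kappa\le N_\sigma$ or that $p=\ell=0$. Take the prior $\Pi^\tau_*$ with*
$$\tau=\max\big\{\sigma N^{\alpha+1/2},\ \sigma_0^{d/(2\alpha+d)}\big\},\qquad N=\min\{N_\sigma,\kappa\},\qquad \sigma_0=\varepsilon\kappa^{-(d-3)/2}.$$
*As $\sigma\to0$, the posterior has rate $\mathsf r$.*

Part (i) improves [13, Theorem 1.7] for the same posterior. Part (ii) reaches the minimax rate, including its logarithmic factor. The priors depend on $\alpha$, and we do not address adaptation. For $\kappa>N_\sigma$ we claim sharpness only in cases (b) and (c).

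### 1.4. Organization of the paper

Section 2 contains the Hilbert–Schmidt estimates and the proof of Theorem 1.1. Theorems 1.2 and 1.5 are proved in Sections 3 and 4. Appendix A establishes logarithmic stability and instability uniformly in $\kappa$. Appendix B constructs the examples for the ball.

## 2. Estimates in terms of the Hilbert–Schmidt norm

Let $\Theta$ be the set of real measurable $q$ that vanish off $K$ and satisfy $|q|\le M_1$. The estimates below hold for any fixed $M_1$. We write $\widehat h(\xi)=\int he^{-ix\cdot\xi}dx$, and $S_N$ for the Fourier projection onto $|\xi|\le N$. The symbol $\mathsf T$ denotes the transpose for the bilinear $L^2$ pairings. Splitting the Fourier integral gives, for $N\ge1$ and $j=0,1$,
$$\|\nabla^jh\|_\infty\le CN^j\big(N^{d/2}\|h\|_2+N^{-s}\|h\|_{H^\alpha}\big). \tag{2.1}$$

Let $P_qg$ solve (1.1). Let $R_qF$ solve $(\Delta+\kappa^2+q)w=-F$ with zero impedance data. As operators between $L^2$ spaces,
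$$\|P_q\|+\|R_q\|\le C/\kappa\qquad(q\in\Theta,\ \kappa\ge1). \tag{2.2}$$
For $q=0$ this is [13, Theorem B.3], and a Neumann series extends it to $q\in\Theta$ for large $\kappa$.

For any real bounded $q$, a solution with zero data has zero Cauchy data, by the imaginary part of Green's formula. It therefore vanishes by unique continuation, and Fredholm theory gives solvability. If (2.2) failed for bounded $\kappa$, weak-$*$ compactness of $\Theta$ and Rellich's theorem would produce a nonzero solution with zero data. This proves (2.2).

With $h=q_1-q_2$, subtraction and Green's formula give
$$P_{q_1}-P_{q_2}=R_{q_1}hP_{q_2},\qquad \mathcal M_{q_1}-\mathcal M_{q_2}=i\kappa P_{q_1}^{\mathsf T}hP_{q_2}. \tag{2.3}$$
Interior estimates on balls of radius $c/\kappa$ show that solutions satisfy $\|u\|_{L^\infty(K)}\le C\kappa^{d/2}\|u\|_{L^2(D)}$. Hence, for any $h\in L^2(K)$,
$$\|hP_q\|_{HS}\le C\kappa^{d/2-1}\|h\|_2. \tag{2.4}$$

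Let $\mathfrak s_t$ be surface measure on $\{|\xi|=t\}$. By the coarea formula,
$$\mathfrak s_t*\mathfrak s_{t'}(\xi)=|\mathbb S^{d-2}|\,tt'|\xi|^{-1}\varrho^{d-3}\,1_{\{|t-t'|<|\xi|<t+t'\}}. \tag{2.5}$$
Here $\varrho$ is the radius of the intersection of the spheres $|y|=t$ and $|y-\xi|=t'$.

**Lemma 2.1.** *For $q_1,q_2\in\Theta$ and any $h\in L^2(K)$,*
$$\kappa\|P_{q_1}^{\mathsf T}hP_{q_2}\|_{HS}\le C\kappa^{\frac{d-3}2}\big(\|h\|_{\dot H^{-1/2}}+\kappa^{-1/2}\|h\|_2\big)\le C\kappa^{\frac{d-3}2}\|h\|_2 .$$

*Proof.* By (2.2)–(2.4), replacing $P_{q_j}$ by $P_0$ costs at most $C\kappa^{d/2-2}\|h\|_2$.

Take $\chi\in C_c^\infty(D)$ equal to one on $K$, and let $u=P_0g$. Then $(\Delta+\kappa^2)^j(\chi u)=(\operatorname{ad}_\Delta^j\chi)u$. The operator $\operatorname{ad}_\Delta^j\chi$ has order at most $j$, so this function has $L^2$ norm at most $C_j\kappa^j\|u\|_2$. Thus $\chi P_0=m(-i\nabla)Q$, where $m(\xi)=(1+||\xi|-\kappa|)^{-d}$ and $\|Q\|\le C/\kappa$.

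Integrating (2.5) in $t,t'$, with $\varrho\le t'$, gives $m^2*m^2\le C\kappa^{d-1}|\xi|^{-1}$. Therefore
$$\|P_0^{\mathsf T}hP_0\|_{HS}^2\le C\kappa^{-4}\int|\widehat h|^2(m^2*m^2)\,d\xi\le C\kappa^{d-5}\|h\|_{\dot H^{-1/2}}^2.\qquad\square$$

For $f\in L^2(\mathbb S^{d-1})$ put $Ef(x)=\kappa^{(d-1)/2}\int e^{i\kappa x\cdot\theta}f(\theta)\,d\theta$. The standard bound for Herglotz waves gives $\|Ef\|_{H^k(D)}\le C_k\kappa^k\|f\|_2$.

**Lemma 2.2.** *There is a linear map $A:L^2(\mathbb S^{d-1})\to C^\infty(\partial D)$ such that, for all $t\ge0$,*
$$\|Af\|_{H^t(\partial D)}\le C_t\kappa^{t+1+\ell/2}\|f\|_2,\qquad \|P_0Af\|_{L^2(D)}+\kappa\|P_0Af-Ef\|_{L^2(K)}\le C\|f\|_2 .$$

*Proof.* If $\ell=1$, take $A=(\partial_\nu-i\kappa)E$ and use $\|u\|_{L^2(\partial D)}^2\le C\|u\|_{L^2}\|u\|_{H^1}$.

Let $\ell=0$. Identify $(\theta,y)\in T^*\mathbb S^{d-1}$, where $y\perp\theta$, with the line $y+\mathbb R\theta$. The lines meeting $K$ form a compact set $\Gamma$. By (1.2), all lines in a bounded neighbourhood $U$ of $\Gamma$ are uniformly transversal to $\partial D$.

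Choose a semiclassical pseudodifferential operator $\Psi$ on the sphere, with parameter $1/\kappa$, that is microsupported in $U$ and microlocally the identity near $\Gamma$; see [23]. The differential of $\theta\mapsto x\cdot\theta$ represents the line $x+\mathbb R\theta$. Stationary phase therefore gives
$$\Psi(e^{i\kappa x\cdot\theta})=a(x,\theta;\kappa)e^{i\kappa x\cdot\theta},$$
with $a$ bounded in $C^\infty(\overline D\times\mathbb S^{d-1})$. We have $a=1+O(\kappa^{-\infty})$ for $x\in K$. Where $x+\mathbb R\theta\notin U$, we have $a=O(\kappa^{-\infty})$ with all derivatives.

Set $A=(\partial_\nu-i\kappa)E\Psi^{\mathsf T}$. Then $P_0A=E\Psi^{\mathsf T}$, which proves the second estimate.

A tangential derivative of order $k$ of $Af$ is $\kappa^{k+1+(d-1)/2}$ times an oscillatory integral with phase $x\cdot\theta$ and amplitude bounded in $C^\infty$. On $\partial D\times\mathbb S^{d-1}$ the mixed Hessian of the phase has determinant $\pm\theta\cdot\nu(x)$. This is bounded away from zero wherever the amplitude is not negligible. By Hörmander's theorem [8], such an operator has $L^2$ norm $O(\kappa^{-(d-1)/2})$. Interpolation gives noninteger $t$. $\square$

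We also need the weak norm
$$\|T\|_w^2=\sum(1+\lambda_j)^{-d}(1+\lambda_k)^{-d}|T_{jk}|^2 .$$
By Weyl's law, $\mathbb E\|\mathbb W\|_w^2<\infty$. Let $X_N$ be the space of real $L^2(\mathbb R^d)$ functions with spectrum in $|\xi|\le N$.

**Lemma 2.3.** *There is $c_1\in(0,1)$ with the following property. For $0<N\le c_1\kappa$ there is a real-linear map $\mathcal L_N:\mathbb H_p\to X_N$, of norm at most $CN^{1/2}\kappa^\mu$ and also continuous for $\|\cdot\|_w$, such that*
$$\mathcal L_N(i\kappa P_{q_1}^{\mathsf T}hP_{q_2})=S_Nh+T_{q_1,q_2}h$$
*for all $q_1,q_2\in\Theta$ and all real $h\in L^2(K)$. The operators $T_{q_1,q_2}:L^2(K)\to X_N$ satisfy*
$$\|T_{q_1,q_2}\|\le\tfrac12,\qquad \|T_{q_1,q_2}-T_{q_2,q_2}\|\le C\|q_1-q_2\|_\infty .$$
*In particular,*
$$\|h\|_2\le CN^{1/2}\kappa^\mu\|\kappa P_{q_1}^{\mathsf T}hP_{q_2}\|_{\mathbb H_p}+2\|h-S_Nh\|_2. \tag{2.6}$$

*Proof.* The operator $E^{\mathsf T}hE$ has kernel $\kappa^{d-1}\widehat h(-\kappa(\theta+\theta'))$. Given a square-integrable kernel $F(\theta,\theta')$, average $\kappa^{1-d}F$ conditionally on $\xi=-\kappa(\theta+\theta')$. Restrict the result to $|\xi|\le N$, and let $I_NF$ be the real part of its inverse Fourier transform. Then $I_N(E^{\mathsf T}hE)=S_Nh$.

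By (2.5), $\mathfrak s_\kappa*\mathfrak s_\kappa\ge c\kappa^{d-1}/N$ on $|\xi|\le N\le\kappa$. Jensen's inequality therefore gives $\|I_N\|\le CN^{1/2}\kappa^{-(d-1)/2}$.

Define $\mathcal L_NT=I_N((i\kappa)^{-1}A^{\mathsf T}TA)$. Lemma 2.2 gives its continuity properties. With $E_q=P_qA$ we have
$$T_{q_1,q_2}h=I_N(E_{q_1}^{\mathsf T}hE_{q_2}-E^{\mathsf T}hE).$$
By (2.2), (2.3) and Lemma 2.2, the following bounds hold for operators into $L^2(K)$:
$$\|E_q-E\|\le C/\kappa,\qquad \|E_{q_1}-E_{q_2}\|\le C\|q_1-q_2\|_\infty/\kappa .$$
As in (2.4), $\|hE_q\|_{HS}+\|hE\|_{HS}\le C\kappa^{d/2}\|h\|_2$. The two operator norms in the lemma are thus at most $C(N/\kappa)^{1/2}$ and $C(N/\kappa)^{1/2}\|q_1-q_2\|_\infty$. It remains to take $c_1$ small. $\square$

The next lemma is proved in Appendix A.

**Lemma 2.4.** *There is $B\ge s$ with the following property. Let $q_1,q_2$ be as in Theorem 1.1, and suppose that $\|\mathcal M_{q_1}-\mathcal M_{q_2}\|_w\le\lambda t$ with $\lambda\ge1$ and $0<t\le\kappa^{-4B}$. Then*
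$$\|q_1-q_2\|_\infty\le C\lambda\big(\kappa+\log(1/t)\big)^{-s}.$$

*Proof of Theorem 1.1.* Let $t=\|\mathcal M_{q_1}-\mathcal M_{q_2}\|_{\mathbb H_p}$. If $t\le\kappa^{-4B}$, apply Lemma 2.4. Otherwise $\log_+(1/t)\le C\kappa$, and we put $N=\min\{c_1\kappa,(\kappa^\mu t)^{-1/(\alpha+1/2)}\}$. If $N<1$, the a priori bound suffices. If $N\ge1$, then (2.6) gives $\|q_1-q_2\|_2\le CN^{-\alpha}$, and (2.1) completes the proof. $\square$

## 3. Bounds for the minimax risk

Since $\log(1/\varepsilon)=\log(1/\sigma)+\mu\log\kappa$, the definitions give
$$\begin{aligned}
\kappa\le N_\sigma&\ \Longrightarrow\ \mathsf r\asymp(\kappa+\log(1/\varepsilon))^{-s},\\
\kappa> N_\sigma&\ \Longrightarrow\ \varepsilon\ge c\kappa^{-C},\quad \mathsf r\asymp\max\{1,N_\sigma\}^{-s}.
\end{aligned}\tag{3.1}$$

We use the following consequence of Dudley's bound and Gaussian concentration [6, Chapter 2]. Let $G$ be a centred Gaussian field on $K$ and let $N\ge1$. If $\operatorname{Var}G(x)\le v^2$ and $\operatorname{Var}(G(x)-G(x'))\le v^2N^2|x-x'|^2$, then
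$$\mathbb P\Big(\sup_K|G|>v\big(C\sqrt{\log2N}+t\big)\Big)\le2e^{-t^2/2}. \tag{3.2}$$

*Proof of the upper bound in* (1.5). Let $q_0\in\mathcal V$ be the true potential.

*Case 1: $\varepsilon\le\kappa^{-4B}$.* By Lemma 2.1, $\mathcal G(\mathcal V)$ is totally bounded. Minimize $\|Y-\mathcal G(q)\|_w$ over a finite subset of $\mathcal V$ whose image is an $\varepsilon$-net. The minimizer $\widetilde q$ satisfies
$$\|\mathcal G(\widetilde q)-\mathcal G(q_0)\|_w\le\varepsilon(1+2\|\mathbb W\|_w).$$
Apply Lemma 2.4 and take expectations.

*Case 2: $\varepsilon>\kappa^{-4B}$.* Put $N=\min\{c_1\kappa,N_\sigma\}$. If $N<1$, then $\mathsf r\ge c$ and the zero estimator suffices. Assume $N\ge1$, so that $N^{-s}\le C\mathsf r$. We correct the Born approximation iteratively, an idea used for scattering data in [18].

Let $\mathcal C$ restrict a real function to $K$ and truncate its values to $[-M_1,M_1]$. Define
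$$F(q)=\mathcal L_N(Y-\mathcal G(q))+S_Nq .$$
By Lemma 2.3, $F(q_1)-F(q_2)=-T_{q_1,q_2}(q_1-q_2)$. Hence $\mathcal CF$ is a $\frac12$-contraction of $\Theta$ in $L^2$. Its fixed point $\widetilde q$ is our estimator.

Write $b=S_Nq_0-q_0$, $Z=\varepsilon\mathcal L_N\mathbb W$ and $T=T_{q_0,q_0}$. Then
$$F(q)=q_0+b+Z-T_{q,q_0}(q-q_0).$$
Let $h$ solve the linear equation $h=1_K(b+Z-Th)$. Thus
$$h=1_K(b+y),\qquad y=(I+T1_K)^{-1}(Z-T1_Kb)\in X_N .$$

We have $\|b\|_2\le CN^{-\alpha}$ and $\|b\|_\infty\le CN^{-s}$. By Bernstein's inequality, the deterministic part of $y$ is also $O(N^{-s})$ in the supremum norm. The Gaussian part of $y$ has covariance operator of norm at most $C\sigma^2N$ on $X_N$. It therefore satisfies (3.2) with $v=C\sigma N^{(d+1)/2}$. Since $N\le N_\sigma$,
$$\mathbb E\|h\|_\infty^2\le CN^{-2s}+C\sigma^2N^{d+1}\log2N\le CN^{-2s}. \tag{3.3}$$

Suppose that $\|h\|_\infty\le1$. Then $q_*=q_0+h\in\Theta$, and $F(q_*)=q_*-e$ on $K$, where
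$$e=(T_{q_*,q_0}-T)h\in X_N,\qquad \|e\|_2\le C\|h\|_\infty^2 .$$
The contraction property gives $\|\widetilde q-q_*\|_2\le2\|e\|_2$. Pointwise on $K$,
$$|\widetilde q-q_*|\le|F(\widetilde q)-F(q_*)-e| .$$
The function inside the last absolute value belongs to $X_N$ and has $L^2$ norm at most $2\|e\|_2$. Bernstein's inequality yields
$$\|\widetilde q-q_0\|_\infty\le C\|h\|_\infty+CN^{d/2}\|h\|_\infty^2 .$$
This holds trivially when $\|h\|_\infty>1$. By (3.3) and $s>d/2$, its expectation is $O(N^{-s})$. $\square$

The lower bounds use two constructions, proved in Appendices A and B.

**Proposition 3.1.** *For all $\kappa\ge1$ and $0<\varepsilon<1$ there is $q\in\mathcal V$ with*
$$\|q\|_\infty\ge c(\kappa+\log(1/\varepsilon))^{-s},\qquad \|\mathcal M_q-\mathcal M_0\|_{\mathbb H_0}\le\varepsilon .$$

**Proposition 3.2.** *Let $D$ be the unit ball and $0\in D_0$. Fix $0<\eta<1/2$ and $J\ge1$. For large $\kappa$, small $\delta>0$ and $\kappa^\eta\le N\le\kappa^{1-\eta}$, there is $q\in\mathcal V$ with $\|q\|_\infty\ge c\delta N^{-s}$ and*
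$$\|\mathcal M_q-\mathcal M_{-q}\|_{\mathbb H_p}\le C\kappa^{-J}+C\delta\kappa^{p\eta-\mu}N^{-\alpha-1/2}.$$
*The constants and thresholds may depend on $\eta$ and $J$.*

*Proof of the lower bounds in Theorem 1.2.* The Kullback–Leibler divergence between two laws in (1.3) is $\|\mathcal M_{q_1}-\mathcal M_{q_2}\|_{\mathbb H_p}^2/(2\varepsilon^2)$. We use the two-point and many-point bounds of [21, Theorems 2.2 and 2.5].

The $\mathbb H_p$ norm is at most the $\mathbb H_0$ norm, so Proposition 3.1 gives the left side of (1.5). By (3.1), this proves (a). We may now assume $\kappa>N_\sigma$. Put $N_0=\max\{1,N_\sigma\}$.

(b) Take a smooth bump $\varphi$ with $\varphi(0)=1$ and sufficiently small support. There are $m\ge16N_0^d$ functions
$$q_j=\delta N_0^{-s}\varphi(N_0(x-x_j))$$
with disjoint supports in $D_0$. They belong to $\mathcal V$ for small $\delta$, and they are $\delta N_0^{-s}$-separated. By scaling and Lemma 2.1, their divergences from the zero potential are at most
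$$C\delta^2\sigma^{-2}N_0^{-2\alpha-1}\le C\delta^2\log(e+1/\sigma)\le C\delta^2\log m .$$
For small fixed $\delta$ we obtain $\mathcal R\ge cN_0^{-s}$.

(c) For bounded $\kappa$, (3.1) bounds $\varepsilon$ from below and (1.5) suffices. For large $\kappa$, let
$$N=\kappa^\eta\max\{1,(\kappa^{p\eta}/\sigma)^{1/(\alpha+1/2)}\}\le C_\eta\kappa^{C\eta}N_0 .$$
If $N>\kappa^{1-\eta}$, then (1.5) and (3.1) give $\mathcal R\ge c\kappa^{-s}\ge c\kappa^{-\eta s}N^{-s}$.

Otherwise apply Proposition 3.2. Since $\varepsilon\ge c\kappa^{-C}$, a fixed large $J$ and a fixed small $\delta$ make the distance between the data at most $\varepsilon$. Thus $\mathcal R\ge c_\eta N^{-s}$. In both cases $\mathcal R\ge c_\eta\kappa^{-C\eta}\mathsf r$, and $\eta$ is arbitrary. $\square$

## 4. Posterior contraction

We first record the usual testing argument for Gaussian priors [5, 17] in a uniform form. We then compare the posterior with that of the linearized model to remove the losses caused by testing. For other uses of local Gaussian structure to obtain supremum-norm rates, see [3].

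**Lemma 4.1.** *Let $0<\tau\le1$, $n\ge\tau^{-2}$ and $\rho=\tau n^{-s/d}$. Let $\mathcal F$ map continuous real potentials supported in $K$ to $\mathbb H_p$, with Lipschitz constant $O(L)$ on each fixed bounded set for the supremum norm. Suppose that $L\rho\le\varepsilon\sqrt n$.*

*Consider the model $Y=\mathcal F(q)+\varepsilon\mathbb W$ with prior $\Pi=\Pi_*^\tau$. If $n=\tau^{-2}$, the prior $\Pi=\Pi^\tau$ is also allowed. There is an event $\Omega$ with $\mathbb P_{q_0}(\Omega^c)\le e^{-n}$ such that, for all measurable $H\ge0$,*
$$\mathbb E_{q_0}\Big[1_\Omega\int H(q,Y)\,d\Pi(q\mid Y)\Big]\le e^{Cn}\int\mathbb E_qH(q,Y)\,d\Pi(q). \tag{4.1}$$
*Moreover, with probability at least $1-Ce^{-n}$,*
$$\int_{U^c}(1+\|q\|_\infty)\,d\Pi(q\mid Y)\le e^{-n}.$$
*Here $U$ consists of the sums $q=q_a+q_b$, with both terms supported in $K$, such that*
$$\|q_a\|_{H^\alpha}\le C_2\tau\sqrt n,\qquad \|q_b\|_\infty\le\rho,\qquad \|\mathcal F(q)-\mathcal F(q_0)\|_{\mathbb H_p}\le C_3\varepsilon\sqrt n .$$

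*Proof.* The unit ball of $H^\alpha(D)$ has metric entropy $O(t^{-d/\alpha})$ in the supremum norm. By [14, Theorem 1.2], $\mathbb P(\|\Xi\|_\infty\le t)\ge\exp(-Ct^{-d/s})$ for $t\le1$. The Cameron–Martin inequality then shows that $V=\{\|q-q_0\|_\infty\le\rho\}$ has prior mass at least $e^{-Cn}$.

The average over $V$ of the log-likelihood ratio against $q_0$ is Gaussian, with mean at least $-Cn$ and variance at most $Cn$. By Jensen's inequality, the posterior normalizing constant is at least $e^{-Cn}$ outside an event of probability $e^{-n}$. Fubini's theorem gives (4.1).

Let $U_0$ be defined by the first two conditions on $U$. Given any $C_4$, Borell's inequality gives $\Pi(U_0^c)\le e^{-C_4n}$ for large $C_2$. The part of $U_0$ in the support of the prior is uniformly bounded. It can be covered by $e^{Cn}$ sets of diameter $O(\rho)$, because $(\tau\sqrt n/\rho)^{d/\alpha}=n$.

In each of these sets that meets $U_0\setminus U$, choose a point $q_j\in U_0\setminus U$. Let $v_j$ be the unit vector in the direction of $\mathcal F(q_j)-\mathcal F(q_0)$. Reject $q_0$ if
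$$\max_j\langle Y-\mathcal F(q_0),v_j\rangle>C_3\varepsilon\sqrt n/2 .$$
For large $C_3$, both errors of this test against $U_0\setminus U$ are at most $e^{-C_4n}$.

Apply (4.1) with $H=(1+\|q\|_\infty)1_{U^c}(q)1_{\{\text{no rejection}\}}$. The prior has a bounded second moment, so the Cauchy–Schwarz and Markov inequalities finish the proof once $C_4$ is large. $\square$

*Proof of Theorem 1.5.* (i) For $p>(d-1)/2$, the $\mathbb H_p$ norm is bounded by a constant times the $L^2$ operator norm. By (2.2) and (2.3), Lemma 4.1 applies to $\mathcal G$ with $L=1$, $n=\tau^{-2}$ and $\rho=t^2$, where $t=\varepsilon^{\alpha/(\alpha+d)}$.

For $q\in U$, the potential $q_a$ is bounded in $H^\alpha$, and $\|\mathcal G(q_a)-\mathcal G(q_0)\|_{\mathbb H_p}\le Ct$. Theorem 1.1 gives $\|q-q_0\|_\infty\le C\omega_\kappa(t)+\rho$. Both $\rho$ and $e^{-n}$ are $O(\omega_\kappa(t))$, so both conclusions follow.

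(ii) By Lemma 2.1, we can apply Lemma 4.1 with
$$L=\kappa^{(d-3)/2},\qquad n=(\tau/\sigma_0)^{d/\alpha}.$$
Indeed, $L\rho=\varepsilon\sqrt n$ and $n\ge\tau^{-2}$. Also $n\ge\sigma^{-2d/(2\alpha+d)}$, so $e^{-n}=o(\mathsf r)$. The posterior has bounded support. It therefore suffices to show that it gives mass $O(\mathsf r)$ to $\{\|q-q_0\|_\infty>C\mathsf r\}$ with probability tending to one.

*Case 1: $\tau=\sigma_0^{d/(2\alpha+d)}$.* Now $n=\tau^{-2}$. As in (i), on $U$ we have
$$\|q-q_0\|_\infty\le C\omega_\kappa(t)+\rho,\qquad t=\varepsilon/\tau .$$
Here $\rho\le\kappa^\mu t\le N^{-\alpha-1/2}$ and $t\le\kappa^C\varepsilon^{1/2}$. The first of these bounds shows that the error is $O(\mathsf r)$ when $\log(1/\varepsilon)\le\kappa$. The second does so when $\log(1/\varepsilon)>\kappa$.

*Case 2: $\tau=\sigma N^{\alpha+1/2}$.* If $N=\kappa$, then $\tau\ge\sigma_0^{d/(2\alpha+d)}$ forces $\sigma_0\ge\kappa^{-C}$. Together with (3.1), this shows that in Case 2
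$$N\to\infty,\qquad \mathsf r\asymp N^{-s},\qquad \tau\sqrt{\log2N}\le C. \tag{4.2}$$
Our hypotheses also give
$$N^{\alpha+1/2}\le n^{\alpha/d}=\kappa^{p+\ell}N^{\alpha+1/2}\le N^{\alpha+1/2+p+\ell}. \tag{4.3}$$

*Step 1: comparison with the linearized posterior.* Put
$$\dot{\mathcal G}h=i\kappa P_{q_0}^{\mathsf T}hP_{q_0},\qquad \mathcal G'(q)=\mathcal G(q_0)+\dot{\mathcal G}(q-q_0).$$
Lemma 4.1 applies to both $\mathcal G$ and $\mathcal G'$, and the data have the same law under $q_0$ in both models. Let $q\in\Theta$ belong to the set $U$ of either model.

By (4.3), $\rho\le\tau\sqrt nN^{-\alpha}$. Apply (2.6) with cutoff $c_1N$, and then (2.1) to $q_a-q_0$. This gives
$$\|q-q_0\|_2\le C\tau\sqrt nN^{-\alpha},\qquad \|q-q_0\|_\infty\le C\tau\sqrt nN^{-s}.$$
By (2.2)–(2.4), $\|\mathcal G(q)-\mathcal G'(q)\|_{\mathbb H_p}\le CL\|q-q_0\|_\infty^2$. Hence $\delta_q=\varepsilon^{-1}\|\mathcal G(q)-\mathcal G'(q)\|_{\mathbb H_p}$ satisfies
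$$\delta_q\sqrt n\le Cn^{\alpha/d+3/2}N^{-2s}\le CN^{-3/4}.$$
The last inequality uses (4.3) and $\alpha\ge3d+2(p+\ell)$.

Let $\mathsf L(q)$ be the difference of the two log-likelihoods at $q$. When $q$ is the true parameter in either model, $\mathsf L(q)$ has law $\mathcal N(\pm\delta_q^2/2,\delta_q^2)$. Thus $|\mathsf L(q)|>1$ has probability at most $2\exp(-cnN^{3/2})$.

By (4.1) and Lemma 4.1, both posteriors give mass at least $1-2e^{-n}$ to $\{|\mathsf L|\le1\}$, with probability tending to one. On that event, for every measurable set $S$,
$$\Pi(S\mid Y)\le2e^{-n}+2e^2\,\Pi'(S\mid Y), \tag{4.4}$$
where $\Pi'(\cdot\mid Y)$ is the linearized posterior.

*Step 2: the Gaussian calculation.* First use the unconditioned prior $\Pi^\tau$ in the linearized model. Let $\mathcal H_\tau$ be its reproducing kernel space. Then $\|k\|_{H^\alpha}\le C\tau\|k\|_{\mathcal H_\tau}$ and $\|q_0\|_{\mathcal H_\tau}\le M/\tau$. Define
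$$\|k\|_*^2=\varepsilon^{-2}\|\dot{\mathcal G}k\|_{\mathbb H_p}^2+\|k\|_{\mathcal H_\tau}^2 .$$
By (2.6), $\|k\|_2\le C\tau N^{-\alpha}\|k\|_*$. Hence (2.1) gives
$$\|k\|_\infty+N^{-1}\|\nabla k\|_\infty\le C\tau N^{-s}\|k\|_* . \tag{4.5}$$

Take an orthonormal basis $e_j$ of $\mathcal H_\tau$ that diagonalizes the compact operator $\varepsilon^{-2}\dot{\mathcal G}^*\dot{\mathcal G}$, with eigenvalues $t_j$. Let $q_{0,j}$ be the coefficients of $q_0$. Under the joint law of the data and a posterior draw, the coefficients of $q-q_0$ are independent and Gaussian. Their means are $-q_{0,j}/(1+t_j)$, and their variances are at most $2/(1+t_j)$.

The mean of $q-q_0$ thus has $\|\cdot\|_*$ norm at most $M/\tau$, so its supremum norm is $O(N^{-s})$ by (4.5). Again by (4.5), the centred part satisfies (3.2) with $v=C\tau N^{-s}$. In view of (4.2), for large $C$,
$$\mathbb P(\|q-q_0\|_\infty>CN^{-s})\le N^{-s-1}.$$
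With probability at least $1-1/N$, this posterior therefore gives mass at most $N^{-s}$ to $\{\|q-q_0\|_\infty>CN^{-s}\}$. For large $N$, conditioning on $\|q\|_\infty\le M_1$ at most doubles that mass. Now apply (4.4). $\square$

## A. Logarithmic stability and instability

### A.1. Proof of Lemma 2.4

We use complex geometrical optics solutions; see [7] and [13, Lemma A.3]. If $z\cdot z=\kappa^2$ and $a=|\operatorname{Im}z|\ge a_0$, there is a solution $e^{iz\cdot x}(1+\psi)$ on a fixed ball containing $\overline D$, with $\|\psi\|_{H^\alpha}\le C/a$. Noninteger $\alpha$ is allowed, because the periodic solution operator of [7] is a Fourier multiplier bounded by $C/a$.

Let $h=q_1-q_2$ and $N=\kappa+a$. For $|\xi|\le N$, choose orthonormal $e_1,e_2\perp\xi$ and put
$$z_{1,2}=-\xi/2\pm\Big(\sqrt{\kappa^2+a^2-|\xi|^2/4}\;e_1+iae_2\Big).$$
The corresponding solutions solve the free equation near $\partial D$. By interior regularity, any fixed Sobolev norm of their impedance data is at most $C\kappa^Ce^{Ca}$. Thus (2.3) gives
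$$|\widehat h(\xi)|\le C\kappa^Ce^{Ca}\lambda t+|\widehat{h\Psi_\xi}(\xi)| ,$$
where $\Psi_\xi$ is $\psi_1+\psi_2+\psi_1\psi_2$ multiplied by a fixed cutoff. Since $\alpha>d$,
$$\int(1+|\xi'|)^{d/2}|\widehat{\Psi_\xi}(\xi')|\,d\xi'\le C/a .$$

The weight $w(\xi)=(1+(N-|\xi|)_+)^{d/2}$ satisfies $w(\xi)\le w(\xi-\xi')(1+|\xi'|)^{d/2}$. Because $h$ has compact support, $|\widehat h(\xi)|\le CN^{-\alpha}$ for $|\xi|>N$. Hence $H=\sup w|\widehat h|$ obeys
$$H\le C\kappa^Ce^{Ca}\lambda t+CN^{-\alpha}+CH/a .$$
For large $a_0$ we absorb the last term. Splitting the inversion integral at $|\xi|=N/2$ gives, for some fixed $B\ge s$,
$$\|h\|_\infty\le CN^{d/2}H+CN^{-s}\le C\kappa^Be^{Ba}\lambda t+C(\kappa+a)^{-s}.$$
Take $a=a_0+(4B)^{-1}\log(1/t)$. The first term is then at most $C\lambda t^{1/2}\le C\lambda(\kappa+\log(1/t))^{-s}$. $\square$

### A.2. Proof of Proposition 3.1

Translate so that $B_{3b}\Subset D_0$, with $3b\le1$. We construct a radial potential supported in $\overline{B_b}$. The fixed-energy transformation operator in Step 1 is classical [4]. We give its construction because we need bounds uniform in $\kappa$.

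*Step 1: the transformation kernel.* Let $q(r)$ be real and $C^1$, with $|q|\le1$. For $0<t\le r\le1$ use the coordinates $X=rt$ and $z=r/t$, and put $\vartheta(z)=z+z^{-1}-2$. The equation
$$\big((r\partial_r)^2+r^2(\kappa^2+q(r))\big)k=\big((t\partial_t)^2+\kappa^2t^2\big)k \tag{A.1}$$
becomes $4k_{Xz}+\kappa^2\vartheta'(z)k+q(\sqrt{Xz})k=0$. For $q=0$ its Riemann function is
$$\mathcal J(X,z;X',z')=J_0\Big(\kappa\sqrt{(X-X')(\vartheta(z)-\vartheta(z'))}\Big).$$
It is bounded by one for $X'\le X$ and $1\le z'\le z$. Define $k_q$ by
$$\begin{aligned}k_q(X,z)={}&-\frac14\int_0^X\mathcal J(X,z;X',1)\,q(\sqrt{X'})\,dX'\\&-\frac14\int_0^X\!\!\int_1^z\mathcal J(X,z;X',z')\,q(\sqrt{X'z'})\,k_q(X',z')\,dz'dX'.\end{aligned}$$
Since $Xz\le1$, the last operator has norm at most $\|q\|_\infty/4$ for the norm $\sup|k|/X$. Returning to the variables $(r,t)$, we obtain
$$|k_q|\le\tfrac13\|q\|_\infty rt,\qquad |k_q-k_{q'}|\le\tfrac12\|q-q'\|_\infty rt. \tag{A.2}$$

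The kernel solves (A.1), and $k_q(r,r)=-\frac12\int_0^rq(t)t\,dt$. Differentiating its defining equation shows that its derivatives up to order two in $r\partial_r$ and $t\partial_t$ are bounded for fixed $\kappa$. Two integrations by parts now show that, for $\beta\ge1/2$, the function
$$v(r)=J_\beta(\kappa r)+\int_0^rk_q(r,t)J_\beta(\kappa t)\,\frac{dt}t$$
solves $(r\partial_r)^2v+r^2(\kappa^2+q)v=\beta^2v$.

Let $u_1,u_2$ be solutions in $B_{3b}$ with potentials $q$ and $0$, each containing finitely many spherical harmonics. In degree $n$ we take $\beta=n+(d-2)/2$. The bounded radial solutions in each degree form a one-dimensional space. Hence there is a free solution $\widetilde u$ with
$$u_1(r\theta)=\widetilde u(r\theta)+\int_0^rk_q(r,t)(t/r)^{(d-2)/2}\widetilde u(t\theta)\,\frac{dt}t. \tag{A.3}$$
By (A.2), $\|\widetilde u\|_{L^\infty(B_{2b})}\le\frac32\|u_1\|_{L^\infty(B_{2b})}$.

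*Step 2: products of solutions.* Let $\sharp$ denote the spherical mean, and put $W=(\widetilde uu_2)^\sharp$. Let $\Phi(r,t)$ be $(rt)^{(d-2)/2}$ times the mean of $\widetilde u(t\theta)u_2(r\theta)$ over $\theta$.

The function $\Phi$ solves (A.1) with $q=0$ and vanishes at $X=0$. On $z=1$ it equals $w(X)=X^{(d-2)/2}W(\sqrt X)$. Uniqueness for the Goursat problem gives
$$\Phi=w(X)-\int_0^X\partial_{X'}\mathcal J(X,z;X',1)\,w(X')\,dX'. \tag{A.4}$$
As $X'$ varies, the argument of $J_0$ runs monotonically over $[0,\kappa(r-t)]$. Since $|J_0'|\le1$, we get $|\Phi(r,t)|\le2\kappa r^{d-2}\sup_{[0,r]}|W|$.

By (A.3),
$$(u_1u_2)^\sharp=W+V_qW,\qquad V_qW(r)=r^{2-d}\int_0^rk_q(r,t)\Phi(r,t)\,\frac{dt}t .$$
Formula (A.4) defines $V_q$ on all continuous $W$. We have $V_0=0$ and
$$|(V_q-V_{q'})W(r)|\le\kappa\|q-q'\|_\infty\sup_{[0,r]}|W|. \tag{A.5}$$

*Step 3: cancellation of the nonlinear terms.* Let $m$ be a large integer, let $N\ge\max\{m,\kappa\}$, and put $\chi=(1-|x|^2/b^2)_+^m$. For real smooth radial $f\in L^1$ with $|f|\le1$, set $q=\chi f$. Define a real radial measure $g[f]$ on $\overline{B_b}$ by
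$$\langle g[f],\varphi\rangle=\int_{B_b}f\chi\,V_q(\varphi^\sharp/\chi)\,dx .$$
Since $\chi$ decreases with the radius, (A.5) gives the total variation bounds
$$\begin{aligned}\|g[f]\|&\le\kappa\|f\|_\infty\|f\|_1,\\ \|g[f]-g[f']\|&\le\kappa\big(\|f-f'\|_\infty\|f\|_1+\|f'\|_\infty\|f-f'\|_1\big).\end{aligned}$$
By Step 2,
$$\int qu_1u_2=\langle f+g[f],\chi\widetilde uu_2\rangle. \tag{A.6}$$

Choose real radial Schwartz functions $\varphi_0,\varphi_1$ with spectra in $|\xi|\le2$. We require $\varphi_0(0)=1$, and $\widehat\varphi_0=0$, $\widehat\varphi_1=1$ on $|\xi|\le1$. Put $f_0=\delta N^{-s}\varphi_0(Nx)$ and consider
$$f=f_0-\big(N^d\varphi_1(N\cdot)\big)*g[f]. \tag{A.7}$$
We work with real radial functions that have spectrum in $|\xi|\le2N$ and satisfy $\|f\|_1\le2\|f_0\|_1$. For them, $\|f\|_\infty\le CN^d\|f\|_1\le C\delta N^{-s}$.

The right side of (A.7) has $L^1$ Lipschitz constant at most $C\delta\kappa N^{-s}\le C\delta$. For small fixed $\delta$ there is therefore a solution with $\|f-f_0\|_1\le C\delta\|f_0\|_1$. In particular,
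$$q(0)\ge\tfrac12\delta N^{-s},\qquad \|f\|_2\le C\delta N^{-\alpha}.$$
Derivatives of $\chi$ of fixed order $j$ are $O(m^j)$. Leibniz's rule and interpolation give $\|q\|_{H^\alpha}\le C\delta$, so $q\in\mathcal V$.

*Step 4: size of the data.* By (A.7), the Fourier transform of $f+g[f]$ is bounded by a constant and vanishes on $|\xi|\le N$.

If $u$ is a free solution, then $u(x)e^{\kappa x_{d+1}}$ is harmonic. Hence its directional derivatives of order $j$ on $B_b$ are at most $C^jj!\,e^\kappa\|u\|_{L^\infty(B_{2b})}$. Cauchy's estimate bounds those of $\chi$ by $5^mj!\,b^{-j}$. Integrating by parts $m$ times gives, with a fixed $C_1\ge1$,
$$|\widehat{\chi\widetilde uu_2}(\xi)|\le C(C_1m/|\xi|)^me^{2\kappa}\|u_1\|_{L^\infty(B_{2b})}\|u_2\|_{L^\infty(B_{2b})}.$$
Take $m\ge\kappa$ and $N=e^2C_1m$. From (A.6) and the interior bound,
$$\Big|\int qu_1u_2\Big|\le C\kappa^de^{2\kappa}m^de^{-2m}\|u_1\|_{L^2(B_{3b})}\|u_2\|_{L^2(B_{3b})}.$$
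Truncation of spherical harmonic expansions preserves solutions and converges in $L^2$. The estimate therefore holds for all solutions.

By (2.2) and (2.3), the operator norm of $\mathcal M_q-\mathcal M_0$ is at most $C\kappa^{d-1}e^{2\kappa}m^de^{-2m}$. By (2.4), its trace norm is at most $C\kappa^{d-1}$. The squared Hilbert–Schmidt norm is bounded by the product of these two norms. It is thus at most $\varepsilon^2$ when $m=\lceil C(\kappa+\log(1/\varepsilon))\rceil$ with $C$ large. $\square$

## B. High-frequency instability in the ball

We prove Proposition 3.2. Pairs $\pm q$ with nearly equal data also occur in [20, 22]. Here the cancellation comes from the Borsuk–Ulam theorem.

Choose a shell $r_0\le r\le r_0+b$ in $D_0$, with $r_0>0$, and put $y=N(r-r_0)/b$. We take $q=f(y)\psi(\theta)$, where $f\in C_c^\infty(0,1)$ is real and $\psi$ is a real spherical polynomial of degree at most $N$ with $|\psi|\le1$.

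Let $\pi_n$ project onto spherical harmonics of degree $n$, and put $\pi=\sum_{n\le\kappa^{1-\eta}}\pi_n$. We claim that for every integer $J_1\ge1$ there is $f\ne0$, independent of $\kappa$, $N$ and $\psi$, such that
$$\int f=0,\qquad \|(\mathcal M_q-\mathcal M_{-q})\pi\|_{L^2\to L^2}\le C\kappa^{-J_1}. \tag{B.1}$$

*Step 1: reduction to iterated integrals.* By (2.2) and (2.3),
$$\mathcal M_q-\mathcal M_0=i\kappa\sum_{k=1}^{J_1}P_0^{\mathsf T}(qR_0)^{k-1}qP_0+O(\kappa^{-J_1}).$$
Both $P_0$ and $R_0$ commute with rotations. The $k$th term, composed with $\pi$, is therefore a sum of $O(\kappa^{k+1})$ operators
$$I(f;n_0,\dots,n_k)\,\pi_{n_k}\psi\,\pi_{n_{k-1}}\cdots\psi\,\pi_{n_0}.$$
The coefficients $I$ are scalars, $n_0\le\kappa^{1-\eta}$, and $|n_j-n_{j-1}|\le N$.

After multiplication by $r^{(d-1)/2}$, the radial equation in degree $n$ is
$$v''+\kappa^2(1-\beta_n/r^2)v=0,\qquad \beta_n=\kappa^{-2}\big(n+\tfrac{d-1}2\big)\big(n+\tfrac{d-3}2\big).$$
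For the degrees that occur, $\beta_n=O(\kappa^{-2\eta})$. Put $J_2=2J_1+2$. On the shell, the WKB expansion [19, Chapter 10] gives solutions
$$v_n^\pm=a_n^\pm e^{\pm i\kappa\Sigma_n}+O(\kappa^{-J_2}),\qquad \Sigma_n(r)=\int_{r_0}^r\sqrt{1-\beta_n/t^2}\,dt .$$
The amplitudes are bounded in $C^\infty$ and equal $(1-\beta_n/r^2)^{-1/4}+O(1/\kappa)$.

The pair $v_n^\pm$ is uniformly linearly independent in $L^2$ of each half of $[r_0,r_0+b]$. By (2.2), the radial part of $P_0$ is a combination of the $v_n^\pm$ with bounded coefficients. Likewise, on each side of the diagonal, the radial kernel of $R_0$ is a combination of the four products $v_n^\pm(r)v_n^\pm(r')$ with bounded coefficients. To see this, test (2.2) on functions supported in opposite halves.

Thus $I/\kappa$ is a combination of boundedly many integrals
$$\int_{0<y_1<\dots<y_k<1}\ \prod_{j=1}^kf(y_j)\,b_j(y_j)\,dy, \tag{B.2}$$
with bounded coefficients independent of $f$. Each $b_j$ is a product of two of the functions $v_{n_i}^\pm$.

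*Step 2: finitely many conditions on $f$.* Call a function of $y\in[0,1]$ *slow* if its $j$th derivative is $O(\kappa^{-\eta j})$ for every $j\ge0$. Up to $O(\kappa^{-J_2})$, a slow function is a polynomial of degree at most $\lceil J_2/\eta\rceil$ with bounded coefficients.

Put $\varphi(y)=\kappa\Sigma_{n_0}(r)$. We have $|\beta_{n_i}-\beta_{n_0}|\le CN\kappa^{-1-\eta}$ and $N\ge\kappa^\eta$. Hence $v_{n_i}^\pm$ equals $e^{\pm i\varphi}$ times a slow function, up to $O(\kappa^{-J_2})$. Also, $1/\varphi'$ is $N/\kappa\le\kappa^{-\eta}$ times a slow function.

Call a *word* any expression $w[f]$ obtained from the function $1$ by finitely many of four operations: multiplication by $f$, multiplication by $y$, differentiation, and $\int_0^y$. We show by induction that the $j$-fold iterated integral in (B.2), as a function of its upper limit, equals
$$\sum_{|l|\le2j}e^{il\varphi(y)}\sum_{w\in\mathcal W_j}c_{l,w}\,w[f](y)+O_f(\kappa^{-J_2}). \tag{B.3}$$
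Here $\mathcal W_j$ is a finite set of words depending only on $j$, $J_2$ and $\eta$. The coefficients $c_{l,w}$ are bounded and independent of $f$.

For the induction step, multiply (B.3) by $fb_{j+1}$. In a term with zero phase, replace the slow factor by its polynomial and integrate. In a term with nonzero phase, integrate by parts $\lceil J_2/\eta\rceil$ times. Each integration gains $\kappa^{-\eta}$, and there are no boundary terms at zero because $f$ vanishes there. Replacing the resulting slow factors by polynomials gives (B.3) again.

Consider the continuous odd map
$$f\longmapsto\Big(\int f,\ \big(w[f](1)-w[-f](1)\big)_{w\in\mathcal W_1\cup\dots\cup\mathcal W_{J_1}}\Big).$$
By the Borsuk–Ulam theorem, it has a zero on the unit sphere of any subspace of $C_c^\infty(0,1)$ of sufficiently large finite dimension. For this $f$, every difference $I(f;\cdot)-I(-f;\cdot)$ is $O(\kappa^{1-J_2})$. Summation proves (B.1).

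*Step 3: conclusion.* Let $\psi$ be the reproducing kernel of the spherical polynomials of degree at most $N$, centred at a fixed point and normalized to have maximum $\delta N^{-s}$. Then $\|\psi\|_2\asymp\delta N^{-s-(d-1)/2}$. Hence
$$\|q\|_\infty\asymp\delta N^{-s},\qquad \|q\|_2\le C\delta N^{-\alpha},\qquad \|q\|_{H^\alpha}\le C\delta .$$

Since $\int f=0$, we have $q=\partial_rQ$ with $Q$ supported in the shell and $\|Q\|_2\le C\delta N^{-\alpha-1}$. Hardy's inequality and interpolation give $\|q\|_{\dot H^{-1/2}}\le C\delta N^{-\alpha-1/2}$.

On the complement of the range of $\pi$, the weights defining $\mathbb H_p$ are at most $\kappa^{-p(1-\eta)}$. Since $\ell=0$, Lemma 2.1 bounds this part of $\mathcal M_q-\mathcal M_{-q}$ by $C\delta\kappa^{p\eta-\mu}N^{-\alpha-1/2}$. Finally, $\pi$ has rank $O(\kappa^{d-1})$, so (B.1) with $J_1\ge J+d$ bounds the remaining part by $C\kappa^{-J}$. $\square$

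## References

[1] K. Abraham and R. Nickl, *On statistical Calderón problems*, Math. Stat. Learn. **2** (2019), 165–216.

[2] H. Ammari, H. Bahouri, D. Dos Santos Ferreira and I. Gallagher, *Stability estimates for an inverse scattering problem at high frequencies*, arXiv:1205.6563.

[3] I. Castillo, *On Bayesian supremum norm contraction rates*, Ann. Statist. **42** (2014), 2058–2091.

[4] K. Chadan and P. C. Sabatier, *Inverse Problems in Quantum Scattering Theory*, 2nd ed., Springer, 1989.

[5] S. Ghosal and A. van der Vaart, *Fundamentals of Nonparametric Bayesian Inference*, Cambridge University Press, 2017.

[6] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-dimensional Statistical Models*, Cambridge University Press, 2016.

[7] P. Hähner, *A periodic Faddeev-type solution operator*, J. Differential Equations **128** (1996), 300–308.

[8] L. Hörmander, *Oscillatory integrals and multipliers on $FL^p$*, Ark. Mat. **11** (1973), 1–11.

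[9] M. I. Isaev, *Instability in the Gel'fand inverse problem at high energies*, Appl. Anal. **92** (2013), 2262–2274.

[10] M. I. Isaev and R. G. Novikov, *Energy and regularity dependent stability estimates for the Gel'fand inverse problem in multidimensions*, J. Inverse Ill-Posed Probl. **20** (2012), 313–325.

[11] V. Isakov, *Increasing stability for the Schrödinger potential from the Dirichlet-to-Neumann map*, Discrete Contin. Dyn. Syst. Ser. S **4** (2011), 631–640.

[12] P.-Z. Kow, G. Uhlmann and J.-N. Wang, *Optimality of increasing stability for an inverse boundary value problem*, SIAM J. Math. Anal. **53** (2021), 7062–7080.

[13] P.-Z. Kow and J.-N. Wang, *Increasing stability in an inverse boundary value problem—Bayesian viewpoint*, Taiwanese J. Math. **29** (2025), 89–128.

[14] W. V. Li and W. Linde, *Approximation, metric entropy and small ball estimates for Gaussian measures*, Ann. Probab. **27** (1999), 1556–1578.

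[15] T. Liimatainen, M. Salo and W. Trad, *Improved stability of low Fourier modes in inverse problems for potentials*, arXiv:2608.20673.

[16] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems **17** (2001), 1435–1444.

[17] R. Nickl, *Bayesian Non-linear Statistical Inverse Problems*, EMS Press, 2023.

[18] R. G. Novikov, *An iterative approach to non-overdetermined inverse scattering at fixed energy*, Sb. Math. **206** (2015), 120–134.

[19] F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974.

[20] D. Qiu, X. Xu, R. Zhao and Y. Zhao, *Increasing stability for inverse medium scattering with multi-frequency data in two dimensions*, arXiv:2612.34623.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[22] Y. Wang and D. Liao, *Optimal logarithmic stability and finite measurements in phaseless inverse medium scattering*, arXiv:2612.50551.

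[23] M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
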